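\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OU}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The sample size of permutation-invariant white noise tests, up to logarithms, at every weakly dependent moving average alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
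Sum-type, maximum-type and $\ell_a$-type tests for white noise are unchanged when the $p$ component series are relabelled. We determine how many observations the best test with this invariance needs against a given alternative. The alternative is a vector moving average of fixed order with independent sub-Gaussian innovations. Its lagged autocovariance matrices are arbitrary, except that the sum of their spectral norms is at most a constant smaller than $1/2$. An explicit index with five terms gives the required sample size up to a factor of order $\log^4p$, in the worst case over the innovation law and over lag-zero covariances of bounded spectral norm. No sparsity, sign pattern or relation between $p$ and the sample size is assumed. Truncating the index gives the threshold for the noncentrality of invariant polynomial statistics of any degree up to the sample size, within logarithmic factors in both quantities. One test, built from five statistics and valid under every i.i.d.\ law, attains the lowest truncation without knowing the alternative. It is within logarithmic factors of the best invariant test when the autocovariance matrices have boundedly many nonzero entries per row.
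\end{abstract}

\section{Introduction}\label{sec:intro}

A white noise test is the usual way to ask whether a multivariate series contains anything left to model. In large panels the dimension $p$ often exceeds the sample size $T$. For observations $x_1,\ldots,x_T\in\mathbb R^p$ we consider
\begin{equation}\label{eq:hypo}
H_0:\ x_1,\ldots,x_T\ \text{are i.i.d.}\qquad\text{vs.}\qquad
H_1:\ \theta=(\Sigma_1,\ldots,\Sigma_q)\ne0,
\end{equation}
where under $H_1$ the series is a centred moving average of order $q$ and $\Sigma_\tau=\E(x_tx_{t-\tau}^\top)$. For fixed $p$, all norms of $\theta$ are equivalent, and the sample size needed to detect a small $\theta$ is of order $\|\theta\|^{-2}$. For large $p$, alternatives with the same Frobenius norm can require sample sizes that differ by a power of $p$.

Three lines of earlier work bear on this problem. The first constructs white noise tests from entry-wise norms. It includes the maximum-type test of Chang, Yao and Zhou \cite{CYZ}, the sum-type tests in \cite{LLYY,CHLL}, and their combination by Feng, Liu and Ma \cite{FLM}, who also prove a minimax lower bound using one autocorrelated component. Xu \cite{Xu}, following He et al.\ \cite{He}, joins the two ends by $U$-statistics $U_q(a)$ that target $\sum_\tau\|\Sigma_\tau\|_{\ell_a}^a$. She proves that different orders are asymptotically independent under the null and leaves power under general VMA($q$) alternatives open.

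The second line finds optimal rates for signals of a prescribed shape in other Gaussian models. Examples are submatrices \cite{BI,KC,OJBH} and sparse principal components \cite{BR,DKWB}. The third allows an arbitrary planted set or subgraph \cite{ABDL}. For random graphs with fixed edge probabilities, Yu, Zadik and Zhang \cite{YZZ} show that star counts are optimal among polynomials of constant degree. In the same regime, Elimelech and Huleihel \cite{EH} describe the statistical and low-degree thresholds by the edge count, the maximum degree and the densest subgraph. These are the closest results to ours. They concern non-negative signals in independent noise. Bangachev and Bresler \cite{BB} explain why the edge-deletion argument fails for signed signals, and they treat several classes of block models.

None of this says what is achievable against a given array $\theta$, or whether entry-wise sparsity is the feature that decides it. To pose the question one must exclude tests that are told where the signal lies. We therefore call a statistic or a possibly randomized test \emph{invariant} if it is unchanged when one permutation of the coordinates is applied to every $x_t$. The white noise statistics above are invariant, and so are eigenvalues of sample autocovariance matrices.

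We answer the question by an explicit index $\cI_D(\theta)$, $2\le D\le\infty$, defined in \eqref{eq:index}. We assume fixed $q$, independent sub-Gaussian innovations, bounded $\|\Sigma_0\|_2$, and $\sum_{\tau\ge1}\|\Sigma_\tau\|_2\le(1-\eta)/2$. There are three results.
\begin{enumerate}
\item The sample size needed by the best invariant test, in the worst case over $\Sigma_0$ and the innovation law, lies between $c/(\cI_\infty\log^3p)$ and $C(1+\log p/\cI_\infty)$.
\item For $D\le T$, the index $\cI_D$ plays the same role for the noncentrality of invariant polynomials of degree about $D$, up to logarithmic factors. The lower bound covers $U_q(a)$ and every other invariant $U$-statistic with a polynomial kernel.
\item A single test of finite-sample level, computed in $O(qp^2T)$ operations, succeeds for every $\theta$ once $T\ge C(1+\log p/\cI_2)$.
\end{enumerate}

The starting point is the bound of order $p^{v/2}$ in \cite[Proposition 1]{Xu} for sums over multigraphs with $v$ vertices. There it is applied to $|\Sigma_0|$ under the null. We need a bound of this order for the signed matrices $\Sigma_\tau$ and for graphs of unbounded size, and we obtain it from a moment inequality for $\ip{A}{A^\pi}$, where $\pi$ is a random relabelling. Decoupling and randomization of such statistics are developed in \cite{ZXDH}; we give a direct reduction suited to our norms. Moments are converted into noncentrality bounds by the low-degree method \cite{KWB}. When $p\gg T$, this controls only the lower degrees of the likelihood ratio. We remove the higher degrees by a coarse entropy bound and Gaussian noise. Truncation followed by noise is used for exchangeable Boolean vectors in \cite{HKK}.

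The polynomial lower bound concerns noncentrality and is not a lower bound on running time. We do not close the logarithmic gaps. Section~\ref{sec:setup} defines the index and the test, Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} concludes.

\section{Basic Setup and Statistic}\label{sec:setup}

\subsection{Notation and conventions}

Throughout, $p\ge8$ and $\ell=\log p$. The level $\alpha$ and the type II error $\beta$ are positive with $\alpha+\beta<1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\ip AB=\tr(A^\top B)$. For a permutation $\pi$ of $[p]=\{1,\ldots,p\}$, put $A^\pi=(a_{\pi(i)\pi(j)})$ and $\theta^\pi=(\Sigma_1^\pi,\ldots,\Sigma_q^\pi)$. Positive constants $c,C$ may change from line to line. They depend only on $q,\alpha,\beta$ and on the constants $\eta,\Lambda$ in the assumptions below. A subscript marks any further dependence.

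\subsection{The detection index}

Let $e_1,\ldots,e_p$ be the coordinate vectors and let $e_0=p^{-1/2}(1,\ldots,1)^\top$. Thus the normalized cross-sectional average is treated as an extra series with label $0$. For non-empty $S\subseteq\{0,\ldots,p\}$, let $V_S$ have columns $e_i$, $i\in S$, and put $A[S]=V_S^\top AV_S$. Note that $\|V_S\|_2^2\le2$. For $2\le D\le\infty$ define
\begin{equation}\label{eq:index}
\cI_D(A)=\frac{(\tr A)^2}{p}+\frac{\sum_ia_{ii}^2}{\sqrt p}+\frac{\|A\|_F^2}{p}
+\max_{|S|\le D}\frac{\|A[S]\|_F^2}{|S|}
+\max_{|S|\le D}\frac{\|(A^\top A+AA^\top)[S]\|_F}{\sqrt{p|S|}},
\end{equation}
and $\cI_D(\theta)=\max_{1\le\tau\le q}\cI_D(\Sigma_\tau)$. Every term is homogeneous of degree two. The first two measure the series' own autocovariances, and the third is the sum-type signal. The fourth looks for a group of series that predict one another. The fifth looks for a group that leads, or follows, the rest of the panel in a common pattern.

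\begin{lemma}\label{lem:index}
For every real $p\times p$ matrix $A$:
\begin{itemize}
\item[(i)] $\cI_{D'}(A)\le C(D'/D)\,\cI_D(A)$ for $2\le D\le D'<\infty$;
\item[(ii)] $\cI_\infty(A)\le C\sqrt p\;\cI_2(A)$;
\item[(iii)] $\cI_\infty(A)\le Cb\,\cI_2(A)$ if each row of $A$ has at most $b\ge1$ nonzero entries.
\end{itemize}
\end{lemma}

\subsection{Construction of the test}\label{sec:test}

From a sample of length $n'=2n+3q$ form, for each lag $\tau\le q$,
\[
\hat A=\frac1n\sum_{t=q+1}^{n+q}x_tx_{t-\tau}^\top,\qquad
\hat A'=\frac1n\sum_{t=n+3q+1}^{2n+3q}x_tx_{t-\tau}^\top .
\]
For a VMA($q$) series these are independent unbiased estimators of $\Sigma_\tau$. With $i,j$ ranging over $\{0,\ldots,p\}$ in the maxima, set
\begin{gather*}
W_1=|\tr\hat A|,\qquad W_2=\sum_{i=1}^p\hat a_{ii}\hat a'_{ii},\qquad W_3=\ip{\hat A}{\hat A'},\qquad W_4=\max_{i,j}|e_i^\top\hat Ae_j|,\\
W_5=\max_j\max\bigl\{\ip{\hat Ae_j}{\hat A'e_j},\ \ip{\hat A^\top e_j}{\hat A'^\top e_j}\bigr\}.
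\end{gather*}

Any list of $J$ statistics can be calibrated by thinning. Let $g=\lceil J/\alpha\rceil$, and let $n$ be the largest integer with $n'\{1+g(q+1)\}\le T$. If $n<1$, do not reject. The main sample is $x_1,\ldots,x_{n'}$. The observations $x_{n'+(q+1)k}$, $1\le k\le gn'$, are cut into $g$ comparison samples of length $n'$. Reject if some statistic is strictly larger on the main sample than on all comparison samples.

Under $H_0$ the $g+1$ samples are exchangeable, so the level is at most $J/(g+1)\le\alpha$ for every i.i.d.\ law. We denote by $\phi_{\rm ad}$ the invariant test obtained from $W_1,\ldots,W_5$ at all lags, so that $J=5q$.

\section{Main Results}\label{sec:main}

\subsection{The sample size of the best invariant test}

\begin{assumption}\label{asm:1}
For a fixed $\eta\in(0,1)$, $\ 0<2\sum_{\tau=1}^q\|\Sigma_\tau\|_2\le1-\eta$.
\end{assumption}

\begin{assumption}\label{asm:2}
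The series is $x_t=\sum_{h=0}^q\Psi_hz_{t-h}$, where the $z_t$ are i.i.d.\ vectors of any finite dimension with independent components. For a fixed $\Lambda\ge2$,
\[
\E z_{it}=0,\qquad \E z_{it}^2=1,\qquad \E\exp(z_{it}^2/\Lambda^2)\le2,\qquad \|\Sigma_0\|_2\le\Lambda .
\]
\end{assumption}

Let $\cM(\theta)$ be the set of laws that satisfy Assumption~\ref{asm:2} and have lagged autocovariances $\theta$. Let $T^*(\theta)$ be the smallest $T$ for which some invariant test has level $\alpha$ under every i.i.d.\ law and power at least $1-\beta$ throughout $\cM(\theta)$. The test may depend on $\theta$.

\begin{remark}
Under Assumption~\ref{asm:1}, $\cM(\theta)$ contains a Gaussian law $P_\theta$ with $\Sigma_0=I$. Write $\Sigma_\tau=G_\tau F_\tau^\top$ with $\|F_\tau\|_2^2=\|G_\tau\|_2^2=\|\Sigma_\tau\|_2$. Then add up independent Gaussian series $F_\tau z^{(\tau)}_t+G_\tau z^{(\tau)}_{t-\tau}$ and white noise with covariance $I-\sum_\tau(F_\tau F_\tau^\top+G_\tau G_\tau^\top)$. We write $\E_\theta$ for expectation under $P_\theta$, so $P_0$ is standard Gaussian white noise.
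\end{remark}

\begin{theorem}[Sample size at a given alternative]\label{thm:1}
For every $p\ge8$ and every $\theta$ satisfying Assumption~\ref{asm:1},
\[
\frac{c}{\ell^3\,\cI_\infty(\theta)}\ \le\ T^*(\theta)\ \le\ C\Bigl(1+\frac{\ell}{\cI_\infty(\theta)}\Bigr).
\]
Moreover, for each $\varepsilon>0$, if $T\ell^3\cI_\infty(\theta)\le c_\varepsilon$, then every invariant test $\phi$ satisfies $|\E_\theta\phi-\E_0\phi|\le\varepsilon$.
\end{theorem}

\begin{remark}
Some bound on the strength of dependence is necessary. Let $b$ be a unit vector with $b_1=0$, coordinate sum zero and entries of size $O(p^{-1/2})$. Suppose that $x_{1,t}=b^\top x_{t-1}$ and that the other components are standard Gaussian white noise. The index is of order $p^{-1/2}$. Yet two observations separate this law from $P_0$, by checking whether the identity holds after some relabelling.
\end{remark}

\subsection{Polynomial statistics of a given degree}

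The \emph{noncentrality} of a non-constant polynomial $f(x_1,\ldots,x_T)$ is $|\E_\theta f-\E_0f|/(\Var_0f)^{1/2}$. For example, $U_q(a)$ is an invariant polynomial of degree $2a$.

\begin{theorem}[Degree against sample size]\label{thm:2}
Let $\theta$ satisfy Assumption~\ref{asm:1}, let $D\ge2$ be an integer, and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] If $(T+D)\,\ell\,\cI_D(\theta)\le c_\varepsilon$, then every invariant polynomial of degree at most $2D$ has noncentrality at most $\varepsilon$.
\item[(ii)] If $T\ge C_\varepsilon\{1+\ell/\cI_D(\theta)\}$, then some invariant polynomial of degree at most $CD\ell$, depending on $\theta$, has noncentrality at least $1/\varepsilon$. Calibrated as in Section~\ref{sec:test}, it has power at least $1-\beta$ throughout $\cM(\theta)$.
\end{itemize}
\end{theorem}

\subsection{Adaptation and computation}

The test $\phi_{\rm ad}$ uses only $q$ and $\alpha$. It requires $O(qp^2T)$ arithmetic operations.

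\begin{theorem}[Power of the five statistics]\label{thm:3}
If $\theta$ satisfies Assumption~\ref{asm:1} and $T\ge C\{1+\ell/\cI_2(\theta)\}$, then $\phi_{\rm ad}$ has power at least $1-\beta$ throughout $\cM(\theta)$.
\end{theorem}

\begin{corollary}\label{cor:1}
Under Assumption~\ref{asm:1}, $\phi_{\rm ad}$ has power at least $1-\beta$ throughout $\cM(\theta)$ in each of the following cases.
\begin{itemize}
\item[(i)] $T\ge CD\ell^2T_0$, where $2\le D\le T_0$ and some invariant polynomial of degree at most $2D$ in $T_0$ observations has noncentrality at least one.
\item[(ii)] $T\ge C\sqrt p\,\ell^4\,T^*(\theta)$.
\item[(iii)] $T\ge Cb\,\ell^4\,T^*(\theta)$, and each row of $\Sigma_1,\ldots,\Sigma_q$ has at most $b$ nonzero entries.
\end{itemize}
\end{corollary}

\section{Examples}\label{sec:ex}

Take $q=1$ and $\Sigma_1=A$. The statistic $U_1(a)$ targets $\|A\|_{\ell_a}^a$, and for fixed $a$ its null standard deviation is of order $pT^{-a/2}$ \cite{Xu}. The two are comparable when $1/T$ is of order $(\|A\|_{\ell_a}^a/p)^{2/a}$. The supremum of this quantity over $a\ge2$ is
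\[
\mathcal E(A)=\max\bigl\{\|A\|_F^2/p,\ \max_{i,j}a_{ij}^2\bigr\}.
\]
Let $u_k$ and $v_l$ have disjoint supports of sizes $k\ge l\ge2$, entries $\pm1$ on their supports, and coordinate sum zero. Substitution in \eqref{eq:index} gives the following orders.

\begin{center}
\begin{tabular}{lcc}\hline
$A$ & $\mathcal E(A)/\lambda^2$ & $\cI_D(A)/\lambda^2$\\ \hline
$k$ diagonal entries $\lambda$, all others zero & $1$ & $1+k^2/p$\\
$\lambda\,\diag(u_k)$ & $1$ & $1+k/\sqrt p$\\
$\lambda\,u_kv_l^\top$ & $1+kl/p$ & $kl/p+\min(D,l)+k\sqrt{\min(D,l)/p}$\\ \hline
\end{tabular}
\end{center}

The first row, with $k$ proportional to $p$, is the cross-sectionally uncorrelated VMA design in the simulations of \cite{Xu}. There $\cI_2$ exceeds the entry-wise scale by a factor of order $p$. In the third row with $l=2$ and $k\asymp p$, two series lead the panel and the factor is $\sqrt p$.

For $k\asymp l\asymp\sqrt p$ we have $\cI_\infty/\cI_2\asymp\sqrt p$, so Lemma~\ref{lem:index}(ii) is sharp. For $k\asymp p$ and $l\asymp\sqrt p$ the ratio is $p^{1/4}$, and this gain comes from the fifth term alone. By Theorems~\ref{thm:1} and~\ref{thm:3}, the two maxima in \eqref{eq:index} are, up to logarithms, the only sources of an advantage over $\phi_{\rm ad}$.

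\section{Technical Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Write $s=|S|$.

(i) For $s>D$, split $S$ into $k\le Cs/D$ blocks of size at most $\lfloor D/2\rfloor$. Summing over pairs of blocks gives $\|A[S]\|_F^2\le k^2D\,\cI_D$. The quantity $\|(A^\top A)[S]\|_F=\|AV_SV_S^\top A^\top\|_F$ is subadditive over blocks, so it is at most $k\sqrt{pD}\,\cI_D$. The same holds for $AA^\top$.

(ii) Use (i) for $s\le\sqrt p$. For larger $s$, the numerators of both maxima are at most $4\|A\|_F^2\le4p\,\cI_2$.

(iii) The matrix $A[S]$ has at most $(b+2)s$ nonzero entries, each with square at most $2\cI_2$. By Cauchy--Schwarz, $\|A\|_2^2\le b\max_{j\ge1}|Ae_j|^2\le b\sqrt p\,\cI_2$. Hence the positive semidefinite matrix $N=(A^\top A+AA^\top)[S]$ satisfies $\|N\|_F^2\le\|N\|_2\tr N\le4bps\,\cI_2^2$.
\end{proof}

\subsection{Moments under a random relabelling}

Let $R$ be a uniformly random $m\times m$ signed permutation matrix. Let $\cR_k$ be the set of $m\times m$ matrices with entries in $\{0,\pm1\}$ that have at most $k$ nonzero entries, no two in the same row or column. Put $\nu_k(B)=\max_{Q\in\cR_k}\ip BQ$. The next lemma uses the usual separation of the largest coefficients of a Rademacher sum.

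\begin{lemma}\label{lem:linear}
For every integer $k\ge1$, $\ \|\ip BR\|_{L^k}\le C\{\sqrt{k/m}\,\|B\|_F+\nu_k(B)\}$.
\end{lemma}

\begin{proof}
Assume $B\ne0$ and put $h=\nu_k(B)/k$. A permutation meets fewer than $k$ entries of modulus greater than $h$, so these entries contribute at most $\nu_k(B)$. Let $B'$ contain the other entries. The permutation $\sigma$ underlying $R$ passes through $j$ prescribed entries with probability at most $(m-j)!/m!\le(e/m)^j$. Hence, for $|\lambda|h\le1$,
\[
\E e^{\lambda\ip{B'}R}=\E\prod_i\cosh(\lambda b'_{i\sigma(i)})\le\E\prod_i(1+\lambda^2b_{i\sigma(i)}^2)\le\exp(e\lambda^2\|B\|_F^2/m).
\]
Take $1/|\lambda|=h+\|B\|_F/\sqrt{km}$ and use $|x|^k\le(k/|\lambda|)^ke^{|\lambda x|}$.
\end{proof}

\begin{proposition}\label{prop:overlap}
Let $A$ be any real $p\times p$ matrix and let $\pi$ be uniform. For integers $1\le d\le D$ with $D\ge2$,
\[
\|\ip A{A^\pi}\|_{L^d}\le Cd\,\ell\,\cI_D(A).
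\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:index}(i) and homogeneity, it suffices to prove the bound $Cd\ell$ when $d$ is even and $\cI_{4d}(A)=1$.

\emph{Step 1: a norm.} Put $N(A)=\|\E(A^\pi)^{\otimes d}\|_F^{1/d}$. Averaging over a group is an orthogonal projection, so
\[
\E\ip A{B^\pi}^d=\ip{\E(A^\pi)^{\otimes d}}{\E(B^\pi)^{\otimes d}} .
\]
Thus $\|\ip A{B^\pi}\|_{L^d}\le N(A)N(B)$, with equality for $B=A$. Minkowski's inequality now shows that $N$ satisfies the triangle inequality. Also $N(A^\top)=N(A)$, and averaging over a subgroup instead can only increase $N$. Define $N$ on vectors in the same way.

Let $m=\lfloor p/4\rfloor$ and choose distinct labels $a_i,a_i',b_i,b_i'$, $i\le m$, uniformly at random. Let $\Phi$ have columns $(e_{a_i}-e_{a_i'})/\sqrt2$, and let $\Phi'$ have columns $(e_{b_i}-e_{b_i'})/\sqrt2$. For fixed labels, consider the subgroup that permutes the $a$-pairs, permutes the $b$-pairs, and swaps within pairs. It acts on the columns of $\Phi$ and $\Phi'$ by independent uniform signed permutations $R$ and $R'$.

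\emph{Step 2: vectors.} Let $\Pi=e_0e_0^\top$ and $\|x\|_*=\max\{|e_0^\top x|,\,p^{-1/4}|x|,\,\max_i|x_i|\}$. We have
\[
x=\Pi x+\frac{p-1}m\,\E\,\Phi\Phi^\top x,\qquad N(\Pi x)=|e_0^\top x| .
\]
For fixed $\Phi$ and $y=\Phi^\top x$, passing to the subgroup and applying Lemma~\ref{lem:linear} gives
\[
N(\Phi y)^2\le\|\ip{yy^\top}R\|_{L^d}\le C\{\sqrt{d/m}\,|y|^2+d\max_iy_i^2\}.
\]
By convexity of $N$,
\begin{equation}\label{eq:vec}
N(x)^2\le Cd\,\|x\|_*^2 .
\end{equation}

\emph{Step 3: centring.} Let $\delta$ be the diagonal of $A$, $r=Ae_0$ and $r'=A^\top e_0$. By \eqref{eq:index}, all three have $\|\cdot\|_*\le C$. Define $w,u,v$ by
\[
u=(I-\Pi/2)(r-w/\sqrt p),\qquad v=(I-\Pi/2)(r'-w/\sqrt p),\qquad w+(u+v)/\sqrt p=\delta .
\]
Substitution gives a linear equation for $w$ with matrix $I-(2/p)(I-\Pi/2)$. Since $\Pi$ is a contraction for $\|\cdot\|_*$ and $3/p\le3/8$, there is a solution with $\|w\|_*+\|u\|_*+\|v\|_*\le C$. Using $\Pi r=\Pi r'$, one checks that
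\[
A^0=A-\diag(w)-ue_0^\top-e_0v^\top
\]
has zero diagonal and zero row and column sums. By \eqref{eq:vec}, $N(A)\le N(A^0)+C\sqrt d$.

Fix $i\ne j$ and let $i',j'$ range outside $\{i,j\}$. Then $\sum_{i'}a^0_{i'j}=\sum_{j'}a^0_{ij'}=-a^0_{ij}$ and $\sum_{i',j'}a^0_{i'j'}=a^0_{ij}+a^0_{ji}$. Averaging over the partners of $i$ and $j$ therefore gives
\[
\E\,\Phi\Phi^\top A^0\Phi'\Phi'^\top=\frac{m^2}{p(p-1)}\Bigl\{\frac p{p-2}A^0+\frac{A^0+A^{0\top}}{(p-2)(p-3)}\Bigr\}.
\]
The right side has $N$-norm at least $cN(A^0)$. Moreover $M=\Phi^\top A^0\Phi'$ equals $\Phi^\top A\Phi'$. By convexity and passage to the subgroup, it remains to show that, for fixed $\Phi,\Phi'$,
\begin{equation}\label{eq:core}
\|\ip{MR'M^\top}{R}\|_{L^d}\le Cd\ell .
\end{equation}

\emph{Step 4: signed permutations.} For all $Q,Q'\in\cR_d$,
\begin{equation}\label{eq:three}
\|M\|_F^2\le Cm,\qquad |\ip{M^\top QM}{Q'}|\le Cd,\qquad \|M^\top QM\|_F+\|MQM^\top\|_F\le C\sqrt{md}.
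\end{equation}
The first bound comes from the third term of the index. The second follows by Cauchy--Schwarz, because a submatrix of $M$ with at most $d$ rows and $d$ columns is a compression of some $A[S]$ with $|S|\le4d$. For the third, let $M_1$ consist of at most $d$ rows of $M$. Then $\|M_1M_1^\top\|_F\le\|(AA^\top)[S]\|_F$ for some $|S|\le2d$. Apply H\"older's inequality for the Schatten $4$-norm, and argue likewise for columns.

Put $k=d\lceil\ell\rceil$. Since $|\cR_d|\le p^{2d}$, the $L^d$ norm of a maximum over $\cR_d$ is at most $e^2$ times the largest $L^k$ norm. Also $\nu_k\le\lceil\ell\rceil\nu_d$. Writing $\ip{MR'M^\top}Q=\ip{M^\top QM}{R'}$, we obtain from Lemma~\ref{lem:linear} and \eqref{eq:three} that
\begin{equation}\label{eq:nu}
\|\nu_d(MR'M^\top)\|_{L^d}\le C(\sqrt{k/m}\,\sqrt{md}+d\ell)\le Cd\ell .
\end{equation}
Next let $G$ be an independent standard Gaussian $m\times m$ matrix. Integrate $\ip G{MR'M^\top}=\ip{M^\top GM}{R'}$ first over $G$ for a lower bound, and first over $R'$ for an upper bound. This gives
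\begin{align*}
c\sqrt d\,\bigl\|\|MR'M^\top\|_F\bigr\|_{L^d}
&\le C\sqrt{d/m}\,\bigl\|\|M^\top GM\|_F\bigr\|_{L^d}+C\Bigl\|\max_{Q\in\cR_d}\ip G{MQM^\top}\Bigr\|_{L^d}\\
&\le C\sqrt{d/m}\,\sqrt d\,\|M\|_F^2+C\sqrt k\,\sqrt{md}\ \le\ Cd\sqrt{m\ell}.
\end{align*}
Finally apply Lemma~\ref{lem:linear} to $R$, conditionally on $R'$. The last display and \eqref{eq:nu} bound the left side of \eqref{eq:core} by $C(d\sqrt\ell+d\ell)$.
\end{proof}

\begin{remark}
Take a directed multigraph with $d\ge2$ edges and $v\le p$ vertices, none isolated. Let $s(A)$ be the sum, over injective labellings of its vertices, of the product of the entries of $A$ along its edges. The tensor $\E(A^\pi)^{\otimes d}$ has $p!/(p-v)!$ entries equal to $s(A)(p-v)!/p!$. Hence $|s(A)|\le p^{v/2}\{Cd\ell\,\cI_d(A)\}^{d/2}$. This is the signed counterpart of the graph bound in \cite{Xu}.
\end{remark}

\subsection{The likelihood ratio in low degrees}

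Let $\gamma$ be standard Gaussian measure, and let $\KL(\cdot)$ denote relative entropy with respect to $\gamma$. Write $f_{[j]}$ for the projection of $f$ on the $j$th Hermite chaos, and let $\OU_\rho f=\sum_j\rho^jf_{[j]}$. We use hypercontractivity \cite{Janson} in the forms
\[
\|\OU_sf\|_{L^2}\le\|f\|_{L^{1+s^2}}\quad(0<s<1),\qquad \|f_{[j]}\|_{L^r}\le(r-1)^{j/2}\|f_{[j]}\|_{L^2}\quad(r\ge2).
\]
For symmetric $K$ with $\|K\|_2<1$, let $g_K$ be the density of $N(0,I+K)$ with respect to $\gamma$. Gaussian integration and the Hermite generating function give
\begin{equation}\label{eq:gauss}
\int g_Kg_{K'}\,d\gamma=\det(I-KK')^{-1/2},\qquad (g_K)_{[2d]}=\frac{\ip{K^{\otimes d}}{\mathrm{He}_{2d}}}{2^dd!},
\end{equation}
where $\mathrm{He}_{2d}$ is the Hermite tensor. The odd components vanish. Relative entropy is at most the chi-square divergence, and $(2d)!\le4^d(d!)^2$. So for probability weights $w_i$,
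\begin{equation}\label{eq:mix}
\KL\Bigl(\sum_iw_iN(0,I+K_i)\Bigr)\le\sum_{d\ge1}\Bigl\|\sum_iw_iK_i^{\otimes d}\Bigr\|_F^2=\sum_{d\ge1}\sum_{i,j}w_iw_j\ip{K_i}{K_j}^d .
\end{equation}

Under $P_\theta$ the stacked sample is $N(0,I+K_\theta)$, where $K_\theta=\sum_{1\le|\tau|\le q}J_\tau\otimes\Sigma_\tau$. Here $\Sigma_{-\tau}=\Sigma_\tau^\top$, and $J_\tau$ is the $T\times T$ matrix with ones in positions $(t,t-\tau)$. Assumption~\ref{asm:1} gives $\|K_\theta\|_2\le1-\eta$. Put
\[
L^\theta=\E_\pi\,g_{K_{\theta^\pi}} .
\]
For invariant $f$ we have $\E_\theta f=\int fL^\theta d\gamma$.

\begin{proposition}\label{prop:low}
Under Assumption~\ref{asm:1}, for $1\le d\le D$ and $D\ge2$,
\[
\|L^\theta_{[2d]}\|_{L^2}^2\le\{C(T+d)\,\ell\,\cI_D(\theta)\}^d .
\]
\end{proposition}

\begin{proof}
Let $\pi,\pi'$ be independent, $K=K_{\theta^\pi}$ and $K'=K_{\theta^{\pi'}}$. By \eqref{eq:gauss}, the left side is the coefficient of $z^d$ in
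\[
\E\det(I-zKK')^{-1/2}=\E\exp\Bigl\{\sum_{k\ge1}\frac{z^k}{2k}\tr(KK')^k\Bigr\}.
\]
Consider a product of $r$ traces $\tr(KK')^{k_j}$ with $\sum_jk_j=d$. Expanding over lags gives $(2q)^{2d}$ terms. In each term the temporal factor is a product of $r$ traces of products of shifts, and so lies in $[0,T^r]$.

In the spatial factor, every index is shared by one matrix relabelled by $\pi$ and one relabelled by $\pi'$. Its expectation is therefore the inner product of two tensors of the form $\E\bigotimes_{j\le d}\Sigma_{\tau_j}^\pi$, after a rearrangement of the indices of one of them. By H\"older's inequality and Proposition~\ref{prop:overlap}, each such tensor has squared norm
\[
\E\prod_{j\le d}\ip{\Sigma_{\tau_j}}{\Sigma_{\tau_j}^\pi}\le(Cd\ell\,\cI_D)^d .
\]
The coefficient is thus at most $(Cd\ell\,\cI_D)^d$ times the coefficient of $z^d$ in $\exp\{T\sum_kz^k/(2k)\}=(1-z)^{-T/2}$. The latter is at most $(T+d)^d/d!$, and $d^d/d!\le e^d$.
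\end{proof}

\subsection{From low degrees to all tests}

Proposition~\ref{prop:low} gives nothing once $d$ exceeds $1/(\ell\,\cI_\infty)$. The following bound is coarse, but it depends on $p$ only through logarithms. That is enough to discard those degrees.

\begin{proposition}\label{prop:entropy}
Under Assumption~\ref{asm:1}, if $T\cI_\infty(\theta)\le c$, then $\int L^\theta\log L^\theta\,d\gamma\le CT\ell^2$.
\end{proposition}

\begin{proof}
Let $\kappa=T\cI_\infty(\theta)$. Group the coordinates by series, so that $K=K_\theta$ has $T\times T$ blocks $K^{ij}$. The index gives, for all $S\subseteq[p]$,
\begin{equation}\label{eq:blocks}
\sum_{i,j\in S}\|K^{ij}\|_F^2\le2q\kappa|S|,\qquad
\Bigl\|\sum_iK^{ii}\Bigr\|_F^2\le2q\kappa p,\qquad
\sum_i\|K^{ii}\|_F^2\le2q\kappa\sqrt p .
\end{equation}

\emph{Step 1: separating the diagonal.} Put $\lambda=\eta/2$ and $\Delta_i=K^{ii}/\lambda$. Let $F$ be $K/(1-\lambda)$ with its diagonal blocks set to zero. For small $\kappa$ we have $\|\Delta_i\|_F\le1/4$ and $\|F\|_2\le1-\eta/4$. Take independent $Y_i\sim N(0,I+\Delta_i)$, $Z=(Z_1,\ldots,Z_p)\sim N(0,I+F)$, and a uniform $\pi$. Set $\xi_k=Y_{\pi(k)}$ and $\zeta_k=Z_{\pi(k)}$. Then $\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\zeta$ has density $L^\theta$. By data processing and the chain rule, it suffices to bound
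\[
\KL(\xi)+\E\,\KL(\zeta\mid\xi).
\]
By convexity, conditioning on more information can only increase an expected relative entropy.

\emph{Step 2: the term $\KL(\xi)$.} Apply the chain rule in $k$, and reveal $\pi(1),\ldots,\pi(k-1)$ at step $k$. The remaining labels form a uniform subset of size $r=p-k+1$. Write $\mathrm{av}$ for the average over this subset. By \eqref{eq:mix}, step $k$ contributes at most
\[
\E\|\mathrm{av}\,\Delta_i\|_F^2+2\,\E\bigl(\mathrm{av}\,\|\Delta_i\|_F^2\bigr)^2\le C/p+C/r .
\]
Here \eqref{eq:blocks} bounds the population means, and $C/r$ bounds the sampling variances. Hence $\KL(\xi)\le C\ell$.

\emph{Step 3: ordering the series.} Let $S_1=[p]$ and
\[
S_{l+1}=\Bigl\{i\in S_l:\ \sum_{j\in S_l}\|K^{ij}\|_F^2>4q\kappa\Bigr\}.
\]
By \eqref{eq:blocks}, $|S_{l+1}|\le|S_l|/2$. So there are at most $C\ell$ non-empty layers $S_l\setminus S_{l+1}$. Reveal the layer of every $\pi(k)$, and renumber the positions so that layers with larger $l$ come first. Apply the chain rule to $\zeta$ in this order. At step $k$, condition on $\zeta_1,\ldots,\zeta_{k-1}$ and on
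\[
\mathcal G_k=\sigma\{\text{the layers},\ \xi,\ \pi(1),\ldots,\pi(k-1)\}.
\]

Suppose that position $k$ belongs to layer $l$. The set $B$ of earlier labels lies in $S_l$. Let $O$ be the set of unused labels in layer $l$, let $r=|O|$, and let $w_i=\Pr\{\pi(k)=i\mid\mathcal G_k\}$ for $i\in O$. Put $\Gamma=I+F^{BB}$, so that $\Gamma\succeq(\eta/4)I$.

Since $Z$ is independent of $(\pi,Y)$, the law of $(\zeta_k,\Gamma^{-1/2}Z_B)$ given $\mathcal G_k$ is
\[
\sum_{i\in O}w_iN(0,I+K_i),\qquad
K_i=\begin{pmatrix}0&F^{iB}\Gamma^{-1/2}\\ \Gamma^{-1/2}F^{Bi}&0\end{pmatrix}.
\]
Its second marginal is standard Gaussian. The contribution of step $k$ is therefore the expected relative entropy of this mixture.

Let $G=(\ip{K_i}{K_j})_{i,j\in O}$. By the definition of the layers, $G_{ii}\le C\kappa\le1/2$. For $a\in\mathbb R^O$, the matrix $\sum_ia_iF^{iB}\Gamma^{-1/2}$ has $T$ rows and spectral norm at most $C|a|$. Hence $\|G\|_2\le CT$. Schur's inequality for Hadamard products of positive semidefinite matrices gives $\|G^{\circ d}\|_2\le2^{1-d}\|G\|_2$. By \eqref{eq:mix}, step $k$ contributes at most $CT\,\E|w|^2$.

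\emph{Step 4: the weights.} Condition on the layers and the earlier labels. Let $f_i$ be the density of $\xi$ given also $\pi(k)=i$, and let $\bar f=r^{-1}\sum_{i\in O}f_i$. Then $w_i=f_i/(r\bar f)$.

Exchanging labels $i$ and $j$ matches the product densities in the mixture $f_i$ with those in $f_j$, and changes only two factors. Whitening by $I+\Delta_j$ turns $\Delta_i-\Delta_j$ into a matrix of Frobenius norm at most $2/3$. Thus \eqref{eq:gauss} gives $\int g_{\Delta_i}^2/g_{\Delta_j}\,d\gamma\le(5/9)^{-1/2}$. Joint convexity of $(x,y)\mapsto x^2/y$ yields $\int f_i^2/f_j\le9/5$, and then $\int f_i^2/\bar f\le9/5$. Therefore
\[
\E|w|^2=r^{-2}\sum_{i\in O}\int f_i^2/\bar f\le2/r .
\]
Summing over $r$ costs $CT\ell$ for each layer, and $CT\ell^2$ in all.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $0<\rho<1$, and let $L\in L^2(\gamma)$ be a probability density. Suppose that $\|L_{[j]}\|_{L^2}\le\delta^j$ for $1\le j\le2D$, where $\delta\le c_\rho$. Then
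\[
\|\OU_\rho L-1\|_{L^1}\le C_\rho\Bigl\{\delta+D^{-1/2}\Bigl(1+\int L\log L\,d\gamma\Bigr)^{1/2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ with $\rho^2(1+2s^2)<1$, and take $c_\rho=s/2$. Then $h=\sum_{j\le2D}s^{-j}L_{[j]}$ has $L^2$ norm at most $2$. If $f$ has unit norm and lies in a chaos of degree $j\le D$, hypercontractivity gives
\[
\int f^2L\,d\gamma=\int h\,\OU_s(f^2)\,d\gamma\le2\|f\|_{L^{2+2s^2}}^2\le2(1+2s^2)^j .
\]
Let $L'=L\,1\{L>\rho^{-D}\}$, $L''=L-L'$ and $\omega=\int L'd\gamma\le1$. Since $x\log x\ge-1$,
\[
\omega\le\frac{1+\int L\log L\,d\gamma}{D\log(1/\rho)} .
\]
Because $0\le L'\le L$, Cauchy--Schwarz gives $(\int fL'd\gamma)^2\le\omega\int f^2L\,d\gamma$. Hence $\|L'_{[j]}\|_{L^2}^2\le2\omega(1+2s^2)^j$ for $j\le D$. Also $\|L''\|_{L^2}^2\le\rho^{-D}$. Now apply $\OU_\rho$ to
\[
L-1=L'-\sum_{j\le D}L'_{[j]}+\sum_{1\le j\le D}L_{[j]}+\sum_{j>D}L''_{[j]} .
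\]
The four terms have $L^1$ norms at most $\omega$, $C_\rho\sqrt\omega$, $2\delta$ and $\rho^{D/2}$, respectively.
\end{proof}

\subsection{Statistics that attain the index}

We use the Hanson--Wright inequality \cite{RV}. For a vector $z$ with independent components as in Assumption~\ref{asm:2}, and for $k\ge1$, it gives
\begin{equation}\label{eq:HW}
\|z^\top Bz-\tr B\|_{L^k}\le C(\sqrt k\|B\|_F+k\|B\|_2),\qquad
\bigl\||Bz|\bigr\|_{L^k}\le C(\|B\|_F+\sqrt k\|B\|_2).
\end{equation}
Fix a lag and put $A=\Sigma_\tau$, so that $\|A\|_2\le1/2$. The stacked sample is the image of such a $z$ under a matrix of spectral norm at most $\sqrt{\Lambda+1}$. Hence
\begin{equation}\label{eq:lin}
\|\ip B{\hat A-A}\|_{L^k}\le C\bigl\{\sqrt{k/n}\,\|B\|_F+(k/n)\|B\|_2\bigr\},
\end{equation}
and the same holds for $\hat A'$. Let $\mathcal N$ be a self-adjoint linear map on matrices, with Hilbert--Schmidt norm $\|\mathcal N\|_{\rm HS}$. Independence of $\hat A$ and $\hat A'$, together with \eqref{eq:lin}, gives
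\begin{equation}\label{eq:var}
\Var\ip{\hat A}{\mathcal N\hat A'}\le C\bigl(\|\mathcal NA\|_F^2/n+\|\mathcal N\|_{\rm HS}^2/n^2\bigr).
\end{equation}

Call a sample \emph{white} if it is i.i.d.\ and satisfies Assumption~\ref{asm:2} with $\Psi_1=\cdots=\Psi_q=0$. Samples from $P_0$ are white. So are the comparison samples under any law in $\cM(\theta)$, as one sees by stacking the innovations. Relabelling preserves whiteness. On white samples, \eqref{eq:lin} holds with $A$ replaced by zero.

\begin{proposition}\label{prop:upper}
Let $\iota>0$ be one of the first three terms of \eqref{eq:index}, and put $k=2$. Alternatively, for a set $S$ of size $s$, let $\iota>0$ be one of
\[
\|A[S]\|_F^2/s,\qquad \|(A^\top A)[S]\|_F/\sqrt{ps},\qquad \|(AA^\top)[S]\|_F/\sqrt{ps},
\]
and put $k=2s\lceil\ell\rceil$. Suppose that $n\iota\ge\ell/\kappa$ with $0<\kappa\le1$. Under Assumptions~\ref{asm:1} and~\ref{asm:2}, there is a polynomial $Z$ of degree at most four, determined by $A$ and the chosen term, whose mean $\mu$ is positive and which satisfies
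\[
\Var Z\le C\kappa\mu^2,\qquad\text{and}\qquad \|Z\|_{L^{2k}}\le C\sqrt\kappa\,\mu\quad\text{on every white sample}.
\]
For the first three terms $Z$ is invariant. Otherwise it has at most $p^s$ distinct relabelled copies.
\end{proposition}

\begin{proof}
\emph{Case (i): the trace.} Take $Z=\pm\tr\hat A$, with the sign chosen so that $\mu=|\tr A|$. Both claims follow from \eqref{eq:lin}, since $p/n\le\kappa\mu^2$.

\emph{Case (ii): sums of squares.} Let $\mathcal N$ be the projection on diagonal matrices or the identity, of rank $r=p$ or $p^2$. Take $Z=\ip{\hat A}{\mathcal N\hat A'}$. Then $\mu=\|\mathcal NA\|_F^2$ and $\sqrt r/n\le\kappa\mu$, so \eqref{eq:var} bounds the variance. On a white sample, two applications of \eqref{eq:lin} and Minkowski's inequality give $\|Z\|_{L^4}\le C\sqrt r/n$.

\emph{Case (iii): a submatrix.} Take $Z=\ip B{\hat A}$ with $B=V_SA[S]V_S^\top$. Then $\mu=\|A[S]\|_F^2$, and
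\begin{equation}\label{eq:case3}
\|B\|_F^2\le4\mu,\qquad\|B\|_2\le2,\qquad k/n\le C\kappa\mu .
\end{equation}
Both claims follow from \eqref{eq:lin}.

\emph{Case (iv): a Gram submatrix.} We treat $A^\top A$; for $AA^\top$, transpose the estimators. Put $N_0=(A^\top A)[S]$, $F=\|N_0\|_F$ and $N=V_SN_0V_S^\top$. Take $Z=\ip{\hat A}{\hat A'N}$. Then
\[
\mu=F^2,\qquad \|N\|_F\le2F,\qquad\|N\|_2\le1,\qquad F\le\sqrt s,\qquad\|AN\|_F^2\le2\tr N_0^3\le2F^3 .
\]
Let $P=p\ell$ and $u=\sqrt{kP}/n$. We have $k\le CP$ and, by hypothesis, $u\le C\kappa F$. By \eqref{eq:var}, $\Var Z\le C(F^3/n+pF^2/n^2)\le C\kappa F^4$.

Now take a white sample and condition on $\hat A'$. By \eqref{eq:lin},
\begin{equation}\label{eq:gram}
\|Z\|_{L^{2k}}\le C\sqrt{k/n}\,\bigl\|\|\hat A'N\|_F\bigr\|_{L^{2k}}+C(k/n)\bigl\|\|\hat A'N\|_2\bigr\|_{L^{2k}} .
\end{equation}
We bound spectral norms by $1/4$-nets, which have at most $9^j$ points in dimension $j$.

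If $n\ge P$, such nets and \eqref{eq:lin} at order $2k+p$ give $\|\|\hat A'\|_2\|_{L^{2k}}\le C\sqrt{P/n}$. Since $k\le Cn$, the right side of \eqref{eq:gram} is at most $CuF\le C\kappa F^2$.

If $n<P$, write $\hat A'N=n^{-1}X(NY)^\top$, where $X$ and $Y$ are $p\times n$ and each has i.i.d.\ columns. Apply the second bound in \eqref{eq:HW}, using a net in $\mathbb R^n$ and moment order $4k+n$ for the spectral norms. This bounds the $L^{4k}$ norms of $\|X\|_2$, $\|NY\|_F$ and $\|NY\|_2$ by
\[
C\sqrt P,\qquad C(\sqrt nF+\sqrt k),\qquad C(F+\sqrt n+\sqrt k),
\]
respectively. By H\"older's inequality, the right side of \eqref{eq:gram} is at most
\[
C\bigl\{uF+u^2\sqrt{n/P}+uF\sqrt k/n+u^2\sqrt{k/P}\bigr\}.
\]
Here $\sqrt k/n\le C\sqrt P/n=Cu/\sqrt k\le CF/\sqrt s\le C$. The bound is again $C\kappa F^2$.

In cases (iii) and (iv), a relabelled copy of $Z$ is determined by the images of the at most $s$ nonzero labels in $S$.
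\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
(i) For invariant $f$ of degree at most $2D$, Cauchy--Schwarz bounds the squared noncentrality by $\sum_{d=1}^D\|L^\theta_{[2d]}\|_{L^2}^2$. Proposition~\ref{prop:low} bounds this sum by a geometric series, which is at most $\varepsilon^2$ when $c_\varepsilon$ is small.

(ii) For some lag, one of the quantities $\iota$ in Proposition~\ref{prop:upper}, with $s\le D$, is at least $\cI_D(\theta)/6$. Given a small $\kappa$, choose $C_\varepsilon$ so large that $n\ge1$ and $n\iota\ge\ell/\kappa$. Let $f$ be the sum of the $k$th powers of the distinct relabelled copies of $Z$. It is non-negative and invariant, and its degree is at most $4k\le CD\ell$.

On the main sample, Chebyshev's inequality gives $f\ge(\mu/2)^k$ with probability at least $1-C\kappa$. There are at most $e^k$ copies, so on a white sample $\|f\|_{L^2}\le(C\sqrt\kappa\,\mu)^k$. For small $\kappa$ the noncentrality is therefore at least $c/\kappa-1$. By Markov's inequality, each comparison value is smaller than $(\mu/2)^k$ with probability at least $1-C\kappa$. The power is thus at least $1-C(g+1)\kappa$. Take $\kappa$ small enough.
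\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The upper bound is Theorem~\ref{thm:2}(ii) with $D=p+1$.

For the lower bound, put $\rho^2=1-\eta/2$ and $\theta'=\theta/\rho^2$. Then $\theta'$ satisfies Assumption~\ref{asm:1} with $\eta/2$ in place of $\eta$, and $L^\theta=\OU_\rho L^{\theta'}$ by \eqref{eq:gauss}. Let $D=\lceil bT\ell^2\rceil$, where $b\ge1$ will be chosen. Suppose that $T\ell^3\cI_\infty(\theta)\le c_\varepsilon$.

Proposition~\ref{prop:low} gives $\|L^{\theta'}_{[j]}\|_{L^2}\le\delta^j$ for $1\le j\le2D$, with $\delta=(Cbc_\varepsilon)^{1/4}$. For small $c_\varepsilon$, Proposition~\ref{prop:entropy} bounds the entropy of $L^{\theta'}$ by $CT\ell^2$. Lemma~\ref{lem:noise} then yields, for every invariant test,
\[
|\E_\theta\phi-\E_0\phi|\le\|L^\theta-1\|_{L^1}\le C\{(bc_\varepsilon)^{1/4}+b^{-1/2}\}.
\]
Choose $b$ large and then $c_\varepsilon$ small, so that the right side is at most $\varepsilon$. Since $P_\theta\in\cM(\theta)$, the choice $\varepsilon=(1-\alpha-\beta)/2$ gives the lower bound on $T^*(\theta)$.
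\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
For some lag, one of the five terms of $\cI_2(A)$ is at least $\cI_2(\theta)/5$. Fix a small $\kappa$, and take the constant in the theorem large in terms of $\kappa$.

If this is one of the first three terms, use the statistic $Z$ of Proposition~\ref{prop:upper}. If it is the fourth, some entry $a=e_i^\top Ae_j$ has $a^2\ge c\,\cI_2$. Take $Z=a\,e_i^\top\hat Ae_j$ and $k=2\lceil\ell\rceil$. Then \eqref{eq:case3} holds with $\mu=a^2$, so the conclusions of that proposition hold too. If it is the fifth, bound the Frobenius norm by the trace. This shows that $|Ae_j|^2$ or $|A^\top e_j|^2$ is at least $c\sqrt p\,\cI_2$ for some $j$. Use case (iv) with $S=\{j\}$, where $Z$ is a positive multiple of one of the terms in $W_5$.

In the last two cases, the bound on white samples uses only norms. It therefore holds, with the same multiplier, for every term of the corresponding maximum. There are at most $2(p+1)^2$ terms and $k\ge2\ell$, so the maximum also has $L^{2k}$ norm at most $C\sqrt\kappa\,\mu$.

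In all cases, a fixed positive multiple of one of $W_1,\ldots,W_5$ is at least $\mu/2$ on the main sample and smaller than $\mu/2$ on all comparison samples, with probability at least $1-C(g+1)\kappa$. This is at least $1-\beta$ for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
In (i), Theorem~\ref{thm:2}(i) with $\varepsilon=1/2$ gives $\cI_D\ge c/(T_0\ell)$. In (ii) and (iii), Theorem~\ref{thm:1} gives $\cI_\infty\ge c/(T^*\ell^3)$. Convert these into lower bounds on $\cI_2$ by the corresponding parts of Lemma~\ref{lem:index}, and apply Theorem~\ref{thm:3}.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under Assumptions~\ref{asm:1} and~\ref{asm:2}, five explicit functionals of the autocovariances determine the difficulty of invariant white noise testing, up to logarithmic factors and in every dimension. Entry-wise norms can understate this index by a power of $p$. Five simple statistics attain its lowest truncation. Any further gain by a power of $p$ comes from a group of series with a large autocovariance submatrix or a large Gram submatrix.

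Three questions remain. The exact logarithmic factor is not determined. The tests attaining $\cI_D$ for large $D$ know the pattern of $\theta$ up to relabelling, and we have not found the cost of adapting to that pattern. Finally, our lower bounds are proved at $\Sigma_0=I$. For a particular $\Sigma_0$, contemporaneous correlation may help to locate the signal, and the answer may then depend jointly on $\Sigma_0$ and $\theta$.

\end{document}
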